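# Kernel Memory at Exponential Load: Voronoi Basins for Random Patterns with a Fixed Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel associative memory of Nowicki and Siegelmann holds any number of patterns as fixed points, but its guaranteed attraction radius tends to zero as the load grows. Its basins were nevertheless observed to resemble Voronoi cells. We prove a form of this observation for $m$ independent uniform patterns on the unit sphere of $\mathbb R^n$, at every load between a large power of $n$ and $e^{\alpha n}$, where $\alpha$ is a small constant. The kernel is fixed in advance, within a class of analytic kernels that contains Gaussians of every width.

We show that, with high probability, inverting the Gram matrix turns each hidden neuron into a narrow radial unit, with error at most $m^{-1/5}$ over all neurons and all inputs. It follows that the basin of each pattern contains its Voronoi cell among the patterns and their antipodes, except for a thin layer along the walls and for cues whose overlap with it is below a prescribed constant. This holds for gradient descent on the Hopfield energy in feature space. It also holds for the layered network, when its output is normalized and its hidden activation behaves near zero like a power of order at least three.

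At all superpolynomial and subexponential loads, the attraction radius tends to $\pi/4$, the largest possible value. At small exponential rates, and with an activation of sufficiently high fixed order, the network corrects random noise up to the Shannon limit.

## Introduction

An associative memory must make its patterns stable and give them large basins of attraction [1]. The projection rule [2,3] makes any linearly independent patterns stationary. Nowicki and Siegelmann [4] applied this rule in the feature space of a kernel, where the input dimension no longer limits the number of independent patterns.

They left the basins largely open. Their bound on the attraction radius is proportional to $1/\|\mathbf S^{-1}\|$, where $\mathbf S$ is the Gram matrix of the patterns. For a fixed kernel this bound vanishes as the load grows. Yet their Remark 3 reports that in simulations the input domain splits into basins shaped like Voronoi cells. If this persists at high load, the memory avoids saturation in a useful sense: it keeps correcting errors without any retuning of the kernel.

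We prove that it persists for exponentially many random patterns, for all cues that have a fixed positive overlap with a pattern and are not too near a wall of its cell. The cause is the layer with weights $\mathbf S^{-1}$. It removes the low-degree part of the kernel, and it removes more as more patterns are loaded. The memory therefore sharpens its own kernel.

### Sharp Kernels and Exponential Capacity

Dense associative memories gain capacity from steep interactions [5] and reach exponential capacity with exponential ones [6,7]. Lucibello and Mézard [8] computed their basins by methods of statistical physics. Saha et al. [9] illustrate how the basins approach Voronoi cells at low temperature. In [6–8], once the patterns are scaled to unit length, the inverse temperature is proportional to $n$.

Iatropoulos, Brea and Gerstner [10] obtained exponential capacity for the interpolating kernel memory itself. They used a limit in which the kernel is the indicator of a ball and $\mathbf S$ is the identity. In our setting the kernel does not depend on $n$ or $m$, and $\mathbf S$ is very far from diagonal.

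Tamamori [11] found few spurious states in simulations of trained kernel networks. Related attractors occur in overparameterized autoencoders [12,13].

### Kernel Interpolation in High Dimension

Random kernel matrices are well understood when $m$ is proportional to $n$ [14] or to a fixed power of $n$ [15–17]. The interpolant then fits low-degree polynomials and uses the high-degree part of the kernel to pass through the data. We take this picture, and the use of hypercontractivity, from those works. Their results concern spectra and mean squared errors. For basins we need estimates at every input, and the relevant degree may be proportional to $n$.

The closest result on the energy is due to Kileel, Klock and Pereira [18]. For the kernel $(x\cdot y)^k$ with fixed $k$, they exclude spurious minima of low energy for $o(n^k)$ random patterns, up to logarithmic factors.

Our proof combines the sampling argument of Krieg and Ullrich [19], truncation as in the small-ball method [20], and Talagrand's convex distance inequality [21]. It shows that the kernel left after projection concentrates around its mean. We never compute that mean, because symmetry and positivity tell us enough about it.

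### Organization

Sections 2.1–2.6 define the model and state the results on hidden neurons, basins and noise. All proofs are in Materials and Methods. The central estimate is Lemma 5.

## Results and Discussion

### 2.1 The Model

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$, $n\ge3$. The patterns $\xi_1,\dots,\xi_m$ are independent and uniform on $\mathbb S$. A cue $x\in\mathbb S$ has overlaps $q_\nu=x\cdot\xi_\nu$.

**Definition 1** *A kernel $K(x,y)=h(x\cdot y)$ is regular if $h(t)=\sum_k h_kt^k$ does not depend on $n$ or $m$, all $h_k\ge0$, $h(1)=1$, and there are constants $B$ and $\rho<1$ such that $k^{-B}\le h_{k+1}/h_k\le\rho$ for all large $k$.*

The kernels $\exp(-\beta|x-y|^2)$ and $(1+\beta|x-y|^2)^{-c}$ are regular for all $\beta,c>0$.

As in [4], put $\mathbf S=(K(\xi_\mu,\xi_\nu))_{\mu,\nu}$ and $z(x)=(K(\xi_\nu,x))_\nu$. The hidden layer receives $\zeta(x)=\mathbf S^{-1}z(x)$. **Network recall** iterates the map

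$$x\longmapsto \frac{\sum_\nu f(\zeta_\nu(x))\,\xi_\nu}{\big|\sum_\nu f(\zeta_\nu(x))\,\xi_\nu\big|}.\tag{1}$$

This is the three-layer network of [4], with normalization in place of a coordinatewise output activation.

**Definition 2** *An activation $f$ has order $r$ if, for some $C_f\ge1$, we have $|f(t)|\le C_f|t|^r$ for all $t$ and $f(t)\ge t^r/C_f$ for $0\le t\le2$.*

For example, take $10t^3-15t^4+6t^5$ on $[0,1]$ and extend it by constants. This is a generalized sigmoid in the sense of [4], and it has order 3.

Let $H$ be the reproducing kernel Hilbert space of $K$, and let $\varphi(x)=K(x,\cdot)$. Up to an affine change, the Hopfield energy of the projection rule in $H$ is

$$E(x)=1-z(x)^T\mathbf S^{-1}z(x)=\operatorname{dist}^2\big(\varphi(x),\operatorname{span}\{\varphi(\xi_\nu)\}\big).\tag{2}$$

**Energy recall** is the gradient flow of $E$ on $\mathbb S$. It involves no hidden activation.

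### 2.2 The Memory Sharpens Its Kernel

Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$. The *effective degree* $d$ is the least $k$ with $N_k\ge n^4m$. It satisfies $d\ge\ln m/\ln n$, and it is proportional to $n$ at exponential loads. We also put $q_0=\sqrt{(\ln m)/n}$, the scale of the largest chance overlaps.

**Theorem 1** *For every regular kernel there are $\alpha,C>0$ with the following property. Let $n^{1/\alpha}\le m\le e^{\alpha n}$. There are a deterministic number $\tau>0$ and a deterministic function $\psi$, depending on $n$ and $m$, with $\psi(1)=1$ and*

$$|\psi(t)|\le |t|^{d/2}+2m^{-1/5}\quad(|t|\le1),\qquad \psi(t)\ge (ne^d)^{-C}t^d\quad(q_0\le t\le1).\tag{3}$$

*With probability at least $1-C/n$, the following hold for every $x\in\mathbb S$.*

*(a) For every $\mu$,*
$$|\zeta_\mu(x)-\psi(q_\mu)|\le m^{-1/5}.\tag{4}$$

*(b) For every set $T$ of at most $n$ indices that contains all $\nu$ with $|q_\nu|>5\sqrt{q_0}$,*
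$$\Big|\frac{E(x)}{\tau}-1+\sum_{\nu\in T}\psi(q_\nu)^2\Big|\le m^{-1/5}.\tag{5}$$

Each hidden neuron thus responds, up to a small error, only to the overlap with its own pattern. The energy is a plateau with identical wells around the patterns. Since $E$ is also the posterior variance of a Gaussian process with covariance $K$, (5) describes that variance at every point after exponentially many observations.

### 2.3 Voronoi Basins and the Attraction Radius

For $\delta,A>0$ define

$$V_\mu=\big\{x\in\mathbb S:\ q_\mu\ge\delta\ \text{ and }\ |q_\nu|\le(1-A/d)\,q_\mu\ \text{ for all }\nu\ne\mu\big\}.\tag{6}$$

With $\delta=A=0$, this would be the Voronoi cell of $\xi_\mu$ among the points $\pm\xi_\nu$.

**Theorem 2** *For every regular kernel and every $0<\delta\le1/2$ there are $\alpha,C>0$ with the following property. For every activation of order $r\ge3$ there is a constant $A$ such that, if $n^{2A}\le m\le e^{\alpha n}$, then with probability at least $1-C/n$ the following hold for all $\mu$ and all cues in $V_\mu$.*

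*(a) Network recall converges to $\xi_\mu$. The sine of the angle to $\xi_\mu$ shrinks by a factor of at least 4 at every step.*

*(b) Energy recall converges to $\xi_\mu$.*

The cue may be chosen with full knowledge of the patterns. At exponential loads, the excluded layer along the walls has width $O(1/n)$.

The *attraction radius* is the largest angle $R$ such that every cue at an angle less than $R$ from any pattern converges to that pattern.

**Corollary 1** *Fix a regular kernel and an activation of order at least 3. If $\ln m/\ln n\to\infty$ and $(\ln m)/n\to0$, then the attraction radius of both recall procedures tends to $\pi/4$ in probability. No memory on $\mathbb S$ with more than $n+1$ patterns has attraction radius above $\pi/4$.*

**Remark 1** The bound of [4] tends to zero throughout this range. For each fixed $j$, the terms of $h$ of degree at most $j$ contribute a matrix of rank $o(m)$ to $\mathbf S$. Taking the trace on its null space gives $1/\|\mathbf S^{-1}\|\le(1+o(1))\sum_{k>j}h_k$.

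### 2.4 Random Noise up to the Shannon Limit

When the noise is independent of the other patterns, we can reach the exact threshold of nearest-neighbor search.

**Theorem 3** *For every regular kernel there is $\alpha>0$ with the following property. Fix $0<\lambda\le\alpha$ and a number $q\le1$ with*

$$q>q_*:=\sqrt{1-e^{-2\lambda}},$$

*and let $m=\lfloor e^{\lambda n}\rfloor$. Let $x$ be a random cue such that $x\cdot\xi_1\ge q$ and the pair $(x,\xi_1)$ is independent of the other patterns. There is $r_0$, depending only on the kernel, $\lambda$ and $q$, such that for every fixed activation of order $r\ge r_0$, network recall from $x$ converges to $\xi_1$ with probability tending to one.*

If $x\cdot\xi_1$ equals a constant below $q_*$, then with high probability another pattern is closer to $x$. The relation $\lambda=-\frac12\ln(1-q_*^2)$ is Shannon's capacity formula for a Gaussian channel with input–output correlation $q_*$ [22].

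### 2.5 Comparison with Hebbian Storage

Replacing $\mathbf S^{-1}$ by the identity in (2) gives Hebbian storage in the same feature space. At the loads considered here it fails completely.

**Proposition 1** *Let the kernel be regular with $h_0h_1>0$, and let $n^2\le m\le e^n$. With probability at least $1-C/n$, every critical point of $\sum_\nu K(x,\xi_\nu)^2$ on $\mathbb S$ lies within distance $Cq_0$ of the line spanned by $\sum_\nu\xi_\nu$. Here $C$ depends only on the kernel.*

### 2.6 Conclusions

One fixed kernel suffices to store exponentially many random patterns with nearly optimal attraction radius. The projection rule supplies the sharpness that dense associative memories obtain by lowering the temperature.

We have not excluded spurious attractors outside the sets $V_\mu$. These sets cover a vanishing fraction of the sphere's volume, so we make no claim about recall from a cue unrelated to every pattern. The constants $\alpha$ and $A$ are not optimized, and small polynomial loads and correlated patterns are not treated. The weights $\mathbf S^{-1}$ are large, our bound being $e^{Cn\ln n}$, and energy recall may be slow.

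## Materials and Methods

### 3.1 Scales and Spherical Harmonics

Until Section 3.8 we assume $n^{1/\alpha}\le m\le e^{\alpha n}$, with $\alpha$ small enough in terms of $h$. This forces $n$ to be large. Constants $C$ depend only on $h$. Norms $\|\cdot\|_{L^s}$ refer to the uniform probability measure on $\mathbb S$, and $|\cdot|_s$ is the $\ell^s$ norm of a vector.

We use standard facts about spherical harmonics [23]. The dimensions $N_k$ increase with $k$, and

$$\frac n{k+1}\le\frac{N_{k+1}}{N_k}\le n,\qquad \Big(\frac nk\Big)^k\le N_k\le\Big(\frac{6n}k\Big)^k\quad(1\le k\le n).\tag{7}$$

Let $Q_k$ be the Gegenbauer polynomial with $Q_k(1)=1$. Then $Q_k(x\cdot y)=u_k(x)\cdot u_k(y)$ for unit vectors $u_k(x)\in\mathbb R^{N_k}$ with $\mathbb E\,u_ku_k^T=I/N_k$. The recurrence

$$(k+n-2)Q_{k+1}=(2k+n-2)\,tQ_k-kQ_{k-1}$$

shows that the leading coefficient of $Q_k$ is at most $2^k$. Its Jacobi matrix of size $k$ has zero diagonal and off-diagonal entries at most $\sqrt{k/n}$. Hence the zeros of $Q_k$ have modulus at most $2\sqrt{k/n}$.

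Polynomials $g$ of degree at most $k$ satisfy the hypercontractive inequality [24]

$$\|g\|_{L^s}\le(s-1)^{k/2}\|g\|_{L^2}\qquad(s\ge2).\tag{8}$$

Put $p=(\ln m)/d$. From (7) and the definition of $d$,

$$\frac1\alpha\le d\le3\alpha n,\qquad n^{-5}\Big(\frac nd\Big)^d\le m\le\Big(\frac{6n}d\Big)^d,\qquad \frac12\ln\frac1{3\alpha}\le p\le\ln\frac{6n}d.\tag{9}$$

**Convention.** We write $X\lesssim Y$ if $X\le(ne^d)^CY$, and $\tilde O(Y)$ for a quantity whose norm is $\lesssim Y$. Since $ne^d\le m^{\alpha+1/p}$, any such factor is below $m^\varepsilon$ once $\alpha$ is small enough in terms of $\varepsilon$.

Our basic error scale is $\omega=q_0^d=(pd/n)^{d/2}$. By (9),

$$p^{d/2}m^{-1/2}\lesssim\omega\lesssim p^{d/2}m^{-1/2}.\tag{10}$$

As $p^d=m^{(\ln p)/p}$, we have $\omega\le m^{-1/2+\varepsilon}$ for small $\alpha$.

Expand $h=\sum_ka_kQ_k$, where $a_k\ge0$. If $g\in H$ has harmonic components $g_k$, then $\|g\|_H^2=\sum_k(N_k/a_k)\|g_k\|_{L^2}^2$. Define

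$$a=a_d,\qquad d_0=\max\{k:N_0+\dots+N_k\le m/n^4\},\qquad M=d+\Big\lceil\frac{\ln m}{\ln(1/\rho)}\Big\rceil.$$

Then $d_0\ge1/\alpha-6$ and $M\le C\ln m$. By (9), also $pM\le n$.

**Lemma 1** *We have $N_k\gtrsim m$ for $k>d_0$, and*

$$a\ge e^{-Cn\ln n},\qquad \sum_{k\ge j}a_k\lesssim a\rho^{\,j-d_0}\quad(j\ge d_0),\qquad\sum_{k>M}k^2a_k\lesssim \frac am.$$

*Proof.* By (7), $N_{d_0+1}\ge m/(2n^4)$ and $N_d\le n^5m$. Hence $(n/d)^{d-d_0-1}\le n^{10}$. This gives $d-d_0\le21$ if $d\le\sqrt n$, and $d-d_0\le11\ln n$ otherwise. In both cases

$$h_{d_0}/h_d\le d^{B(d-d_0)}\lesssim1.$$

Each power $t^j$ is a convex combination of $Q_0,\dots,Q_j$, with weight at least $2^{-j}$ on $Q_j$. Therefore $a\ge2^{-d}h_d$, and for $j\ge d_0$,

$$\sum_{k\ge j}a_k\le\sum_{k\ge j}h_k\le Ch_{d_0}\rho^{\,j-d_0}.$$

Together with $h_d\ge e^{-Cd\ln d}$, these inequalities give the claims. ∎

### 3.2 Stability of Interpolation

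Let $u_1,\dots,u_m\in\mathbb R^N$ be independent unit vectors with $\mathbb E\,u_\nu u_\nu^T=I/N$, and let $\epsilon_\nu$ be independent random signs. The matrix Chernoff and Khintchine inequalities [25] state that

$$\mathbb E\Big\|\sum u_\nu u_\nu^T\Big\|\le\frac{2m}N+\ln N,\qquad \mathbb E\Big\|\sum\epsilon_\nu u_\nu u_\nu^T\Big\|\le\Big(2\ln(2N)\,\mathbb E\Big\|\sum u_\nu u_\nu^T\Big\|\Big)^{1/2}.\tag{11}$$

If $m\le N$, their Gram matrix $G$ satisfies [26, Theorem 5.62]

$$\mathbb E\|G-I\|\le C\Big(\ln m\cdot\mathbb E\max_\mu\sum_{\nu\ne\mu}G_{\mu\nu}^2\Big)^{1/2}.\tag{12}$$

**Lemma 2** *The following conditions define an event $\Omega$ that is invariant under orthogonal transformations and has probability at least $1-C/n$.*

1. *$\mathbf S\succeq(a/2)I$.*
2. *The Gram matrix $\mathbf S_{\rm hi}$ of the kernel $\sum_{k>d_0}a_kQ_k$ has norm $\lesssim a$.*
3. *Every polynomial $g$ of degree at most $d_0$ with $\|g\|_{L^2}=1$ satisfies $\sum_\nu g(\xi_\nu)^2\le nm$ and $\sum_\nu\min\{g(\xi_\nu)^2,9^d\}\ge m/2$.*
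4. *$|\xi_\mu\cdot\xi_\nu|\le3q_0$ for all $\mu\ne\nu$.*

*Proof.* For item 1, take $G_{\mu\nu}=Q_d(\xi_\mu\cdot\xi_\nu)$, so that $\mathbf S\succeq aG$. Given $\xi_\mu$, the sum $X_\mu=\sum_{\nu\ne\mu}G_{\mu\nu}^2$ has independent terms, and its mean is at most $m/N_d\le n^{-4}$. By (8), $\mathbb E\,G_{\mu\nu}^8\lesssim m^{-4}$. The fourth central moment of $X_\mu$ is therefore $\lesssim m^{-2}$, and

$$\mathbb E\max_\mu X_\mu\le n^{-4}+\tilde O(m^{-1/4})\le2n^{-4}.$$

Now apply (12) and Markov's inequality.

For item 2, (11) and Lemma 1 give

$$\mathbb E\|\mathbf S_{\rm hi}\|\le\sum_{k>d_0}a_k(2m/N_k+k\ln n)\lesssim a.$$

Markov's inequality costs only a factor $n$.

For item 3, put $N=N_0+\dots+N_{d_0}\le m/n^4$. Apply (11) to the normalized evaluation vectors of an orthonormal basis of these polynomials. This gives $\mathbb E\sup_g\sum_\nu g(\xi_\nu)^2\le3m$, and Markov's inequality yields the first bound.

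Since $\min\{t,R\}\ge t-t^2/(4R)$, inequality (8) gives $\mathbb E\min\{g^2,9^d\}\ge3/4$. The map $t\mapsto\min\{t,9^d\}$ is 1-Lipschitz and vanishes at zero. By symmetrization and the contraction principle [27], the expected largest deviation of the truncated sum from its mean is at most

$$4\,\mathbb E\sup_g\Big|\sum_\nu\epsilon_\nu g(\xi_\nu)^2\Big|\le C\sqrt{mN\ln(2N)}\le Cm/n.$$

Markov's inequality gives the second bound.

Item 4 follows from $\mathbb P(|\xi_1\cdot\xi_2|>t)\le2e^{-nt^2/2}$ and a union bound. ∎

**Lemma 3** *Assume $\Omega$, and let $J$ be any set of at most $m^{2/3}$ indices. If $g\in H$ satisfies $a\|g\|_H^2+\sum_{\nu\notin J}g(\xi_\nu)^2\le1$, then*

$$\sup|g|\lesssim1,\qquad\sum_{\nu=1}^mg(\xi_\nu)^2\lesssim1,\qquad\|g\|_{L^s}\lesssim s^{d/2}m^{-1/2}\quad(2\le s\le p).$$

*Proof.* Split $g=g_{\rm lo}+g_{\rm hi}$ into degrees at most $d_0$ and above $d_0$. We have

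$$\sup g_{\rm hi}^2\le\|g\|_H^2\sum_{k>d_0}a_k\lesssim1,\qquad\sum_\nu g_{\rm hi}(\xi_\nu)^2\le\|\mathbf S_{\rm hi}\|\,\|g\|_H^2\lesssim1.$$

Thus $\sum_{\nu\notin J}g_{\rm lo}(\xi_\nu)^2\lesssim1$. By item 3 of Lemma 2, this sum is at least $(m/2-9^d|J|)\|g_{\rm lo}\|_{L^2}^2$. Hence $\|g_{\rm lo}\|^2_{L^2}\lesssim1/m$. The first two claims follow from $\sup g_{\rm lo}^2\le N\|g_{\rm lo}\|^2_{L^2}$ and the upper bound in item 3.

For the third claim, apply (8) to $g_{\rm lo}$. For $d_0<k\le M$, inequality (8) and Lemma 1 give $\|g_k\|_{L^s}^2\lesssim s^k/N_k$. Since $sM\le n$, this ratio is nonincreasing in $k$, so it is $\lesssim s^d/m$. The part of degree above $M$ is uniformly $\lesssim m^{-1/2}$ by Lemma 1. ∎

We now consider the memory with a set $T$ of patterns deleted. Let $P_T$ be the orthogonal projection onto the complement of $\operatorname{span}\{\varphi(\xi_\nu):\nu\notin T\}$. Its range consists of the functions vanishing at the remaining patterns. Define $\zeta^T$ and $K_T$ by

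$$u=P_Tu+\sum_{\nu\notin T}\zeta^T_\nu(u)\varphi(\xi_\nu),\qquad K_T(x,y)=\langle P_T\varphi(x),\varphi(y)\rangle.$$

Write $\zeta^T(x)$ for $\zeta^T(\varphi(x))$. Then $\zeta^\emptyset=\zeta$ and $K_\emptyset(x,x)=E(x)$. For $T\subset J$, projecting the expansion of $u$ gives

$$P_Ju=P_Tu+P_J\sum_{\mu\in J\setminus T}\zeta^T_\mu(u)\varphi(\xi_\mu),\tag{13}$$

$$\zeta^J_\nu(u)=\zeta^T_\nu(u)+\sum_{\mu\in J\setminus T}\zeta_\mu^T(u)\,\zeta^J_\nu(\xi_\mu)\qquad(\nu\notin J).\tag{14}$$

The two terms on the right of (13) are orthogonal.

Assume $\Omega$ and $|J|\le m^{2/3}$. Applying Lemma 3 to the range of $P_J$ gives, by duality,

$$K_J(x,x)\lesssim a,\qquad\Big\|P_J\sum_\nu c_\nu\varphi(\xi_\nu)\Big\|^2\lesssim a|c|_2^2.\tag{15}$$

For a unit vector $c$, the function $c\cdot\zeta^J(x)$ takes the values $c_\nu$ at the remaining patterns. By item 1 of Lemma 2, its squared $H$-norm is at most $2/a$. Lemma 3 therefore gives

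$$\sup_x|\zeta^J(x)|_2\lesssim1,\qquad\|\zeta_\nu^J\|_{L^s}\lesssim s^{d/2}m^{-1/2}\quad(2\le s\le p).\tag{16}$$

### 3.3 Concentration of the Projected Kernel

The conditional mean of $K_\emptyset$ is a continuous, positive semidefinite and orthogonally invariant kernel. We define $\tau$ and $\psi$ by

$$\mathbb E[K_\emptyset(x,y)\mid\Omega]=\tau\psi(x\cdot y),\qquad\psi=\sum_kb_kQ_k,\qquad b_k\ge0,\qquad\sum_kb_k=1.$$

**Lemma 4** *We have $a/2\le\tau\lesssim a$, $b_d\gtrsim1$, $b_k\le2a_k/a$ and $b_k\lesssim N_k/m$.*

*Proof.* Let $Y_j$ be an $L^2$-orthonormal basis of the harmonics of degree $k$, and put $v_j=\int Y_j(x)\varphi(x)\,dx$. The $v_j$ are orthogonal in $H$, with squared norms $a_k/N_k$. Moreover,

$$\tau b_k=\mathbb E\Big[\sum_j\|P_\emptyset v_j\|^2\,\Big|\,\Omega\Big].$$

Since $I-P_\emptyset$ has rank $m$, we obtain $a_k(1-m/N_k)\le\tau b_k\le a_k$. In particular $\tau\ge\tau b_d\ge a/2$. By (15), $\tau\lesssim a$.

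Finally, $\|P_\emptyset v_j\|$ is the supremum of $\int gY_j$ over unit vectors $g$ in the range of $P_\emptyset$. Lemma 3 with $s=2$ shows that this is $\lesssim\sqrt{a/m}$. ∎

We use Talagrand's inequality [21] in the following form. For a configuration $Z=(\xi_\nu)$ and a measurable set $\mathcal B$ of configurations, let

$$D(Z,\mathcal B)=\sup_{v\ge0,\ |v|_2\le1}\ \inf_{Z'\in\mathcal B}\ \sum_{\nu:\,\xi_\nu\ne\xi'_\nu}v_\nu.$$

Then $\mathbb P(\mathcal B)\,\mathbb P(D(Z,\mathcal B)\ge t)\le e^{-t^2/4}$.

Define

$$w_T(x)=|\zeta^T(x)|_4+m^{-1/4}.$$

In view of (16), this quantity is small when no single hidden neuron responds strongly to $x$.

**Lemma 5** *With probability at least $1-C/n$, the event $\Omega$ holds and, for all $x,y\in\mathbb S$ and all $|T|\le n$,*

$$|K_T(x,y)-\tau\psi(x\cdot y)|\lesssim a\,w_T(x)\,w_T(y).$$

*Proof.* Fix $u=\varphi(x)+c\varphi(y)$ with $|c|\le1$, and put $F_T=\|P_Tu\|^2$.

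**Step 1. Deleting patterns.** By (13) and (15), there is a deterministic $L\lesssim a$ such that, on $\Omega$,

$$F_T\le F_J\le F_T+L\sum_{\nu\in J\setminus T}\zeta^T_\nu(u)^2\qquad(T\subset J,\ |J|\le m^{2/3}).\tag{17}$$

Set $\Delta_T=3n^2L\,|\zeta^T(u)|_4^2$.

**Step 2. Replacing patterns.** For a real number $b$, consider the events

$$\mathcal A_b=\Omega\cap\{F_T+\Delta_T\le b\text{ for some }|T|\le n\},$$
$$\mathcal B_b=\Omega\cap\{F_T>b\text{ for some }|T|\le n\}.$$

We claim that

$$\mathbb P(\mathcal A_b)\,\mathbb P(\mathcal B_b)\le e^{-n^4/4}.\tag{18}$$

Otherwise some $Z\in\mathcal A_b$, with witnessing set $T$, has $D(Z,\mathcal B_b)<n^2$. Use the weights

$$v_\nu=\frac{\zeta_\nu^T(u)^2}{|\zeta^T(u)|_4^2}+m^{-1/2},$$

computed at $Z$, with the first term set to zero where it is undefined. Their Euclidean norm is at most 2. Hence some $Z'\in\mathcal B_b$, with witnessing set $T'$, differs from $Z$ on a set $I$ with $\sum_{\nu\in I}v_\nu\le2n^2$.

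The set $J=T\cup T'\cup I$ has at most $2n+2n^2\sqrt m\le m^{2/3}$ elements, and the two configurations agree outside $J$. By (17), and Cauchy–Schwarz on $T'$,

$$b<F_{T'}(Z')\le F_J(Z')=F_J(Z)\le F_T(Z)+L(2n^2+\sqrt n)\,|\zeta^T(u)|_4^2\le b.$$

This contradiction proves (18). The same argument applies when the strict and weak inequalities defining the two events are interchanged.

**Step 3. Comparison with the mean.** By orthogonal invariance and (16),

$$\mathbb E\big[|\zeta(x)|_4^4\mid\Omega\big]=\mathbb E\Big[\sum_\nu\|\zeta_\nu\|_{L^4}^4\,\Big|\,\Omega\Big]\lesssim\frac1m.\tag{19}$$

Consequently $\bar\Delta:=\mathbb E[\Delta_\emptyset\mid\Omega]\lesssim am^{-1/2}$.

Let $b$ be a median of $F_\emptyset$ given $\Omega$. Conditionally on $\Omega$, the event $F_\emptyset\ge b$ has probability at least $1/2$. The event $F_\emptyset+\Delta_\emptyset\le b+4\bar\Delta$ has conditional probability at least $1/4$. By (18), on $\Omega$ and outside an event of probability $Ce^{-n^4/4}$,

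$$b-\Delta_T\le F_T\le b+4\bar\Delta\qquad\text{for all }|T|\le n.$$

Take conditional expectations with $T=\emptyset$. Since $0\le F_\emptyset\le4$, the mean $\bar F=\mathbb E[F_\emptyset\mid\Omega]$ is within $4\bar\Delta+Ce^{-n^4/4}$ of $b$. Therefore

$$|F_T-\bar F|\lesssim a\big(|\zeta^T(u)|_4^2+m^{-1/2}\big).\tag{20}$$

**Step 4. Uniformity and polarization.** Take a net of mesh $e^{-n^2}$ for $(x,y,c)$. It has at most $e^{Cn^3}$ points, so a union bound gives (20) on the whole net.

The map $\varphi$ is $C$-Lipschitz, and on $\Omega$ the linear map $\sqrt a\,\zeta^T$ has norm at most $\sqrt2$. Moving to the nearest net point thus changes $F_T$, $\bar F$ and $a|\zeta^T(u)|_4^2$ by at most $Ce^{-n^2}\le a/m$. Hence (20) holds for all $(x,y,c)$.

By symmetry assume $w_T(x)\le w_T(y)$. Apply (20) with $c=\pm w_T(x)/w_T(y)$. Both errors are $\lesssim a\,w_T(x)^2$. Subtracting the two estimates and dividing by $4|c|$ proves the lemma. ∎

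### 3.4 The Shape of the Hidden Response

**Lemma 6** *Let $\chi$ be $\psi$ or $\psi'$. If $\max\{|t|,q_0\}\le s\le q\le1$, then*

$$q^d\lesssim\chi(q)\lesssim q^d,\qquad|\chi(t)|\le\big((s/q)^{d/2}+m^{-1/5}\big)\chi(q).$$

*In particular, $|\chi(t)|\lesssim s^d$.*

*Proof.* Write $\chi=\sum b_kR_k$, where $R_k$ is $Q_k$ or $Q_k'$. For $k\ge1$, the polynomial $R_k$ is even or odd, and its zeros are real with modulus at most $2\sqrt{k/n}$. Also $R_k(1)\ge1$ and $|R_k|\le k^2$ on $[-1,1]$.

Pair opposite zeros $\pm z$. If $\max\{|t|,2z\}\le s\le q$, then $|t^2-z^2|/(q^2-z^2)\le s^2/q^2$. It follows that

$$|R_k(t)|\le(s/q)^{k-1}R_k(q),\qquad R_k(q)\ge(q/2)^k,\tag{21}$$

whenever $\max\{|t|,4\sqrt{k/n}\}\le s\le q\le1$. We treat three ranges of degrees.

*Low degrees.* For $k\le d$ we have $4\sqrt{k/n}\le q_0$, because $p\ge16$. Comparison with the point 1 in (21) gives $|R_k|\lesssim q^k$ on $[-q,q]$. Lemma 4 and (7) give $b_k\lesssim(d/n)^{d-k}$. Since $q\ge\sqrt{d/n}$,

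$$b_k|R_k|\lesssim q^d(d/n)^{(d-k)/2}\quad\text{on }[-q,q].\tag{22}$$

By (9), the degrees $k\le d/2+1$ contribute $\tilde O(m^{-1/4}q^d)$ on this interval.

*High degrees.* By Lemmas 1 and 4, the degrees $k>M$ contribute $\tilde O(1/m)$ everywhere.

*Middle degrees.* Let $d/2+1<k\le M$. If $4\sqrt{k/n}>s$, then $k>(\ln m)/16$. Comparison with the point 1 then gives

$$|R_k|\le k^2\big(4\sqrt{M/n}\big)^{k-1}\le n^2(C\sqrt\alpha)^{k-1}\le1/m\quad\text{on }[-s,s].$$

The same holds with $q$ in place of $s$. Combining this with (21), every middle degree satisfies

$$-\frac1m\le R_k(q)\le k^2q^{k-1}+\frac1m,\qquad|R_k(t)|\le(s/q)^{d/2}R_k(q)+\frac2m.$$

The single term $b_dR_d(q)$ is $\gtrsim q^d$. All negative contributions and error terms above are $\tilde O(m^{-1/4}q^d)$, since $q^d\ge\omega\gtrsim m^{-1/2}$. Summing over $k$ gives the lower bound on $\chi(q)$ and the comparison of $\chi(t)$ with $\chi(q)$. The upper bound follows from (22) for $k\le d$, and from the middle and high degree bounds for $k>d$. Taking $q=s$ gives the last assertion. ∎

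### 3.5 Proof of Theorem 1

The bounds (3) follow from Lemma 6, with $q=1$ for the first one.

**Step 1. A deleted pattern excites no remaining neuron strongly.** Write $\zeta^\mu,K_\mu,w_\mu$ for the quantities with $T=\{\mu\}$. By (10) and (16), on $\Omega$ we have $\|\zeta^\mu_\nu\|_{L^p}\lesssim\omega$. The function $\zeta^\mu_\nu$ is independent of $\xi_\mu$, so

$$\mathbb P\big(|\zeta^\mu_\nu(\xi_\mu)|>e^{3d}\|\zeta^\mu_\nu\|_{L^p}\big)\le e^{-3dp}=m^{-3}.$$

After discarding an event of probability at most $1/m$, we have $|\zeta^\mu(\xi_\mu)|_\infty\lesssim\omega$ for all $\mu$. From now on we work on this event and on that of Lemma 5.

Use (14) and (16), together with $|v|_4^2\le|v|_\infty|v|_2$. For $\mu\in T$ and $|T|\le n$, they give

$$|\zeta^T(\xi_\mu)|_\infty\lesssim\omega,\qquad w_T(\xi_\mu)^2\lesssim\omega.\tag{23}$$

**Step 2. Hidden neurons.** Take $T=\emptyset$ and $J=\{\mu\}$ in (13), and pair with $\varphi(\xi_\mu)$. This yields

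$$\zeta_\mu(x)=K_\mu(x,\xi_\mu)/K_\mu(\xi_\mu,\xi_\mu).$$

The denominator is at least $a/2$ by item 1 of Lemma 2. Applying Lemma 5 and (23) to numerator and denominator, we obtain

$$|\zeta_\mu(x)-\psi(q_\mu)|\lesssim\omega^{1/2}\big(w_\mu(x)+|\psi(q_\mu)|\big)\lesssim\omega^{1/2}.\tag{24}$$

This proves (a).

**Step 3. Energy.** Let $T$ be as in (b). For $\nu\notin T$, Lemma 6 and (24) give $|\zeta_\nu(x)|\lesssim\omega^{1/2}$. By (14), (16) and (23), we then have $|\zeta^T(x)|_\infty\lesssim\omega^{1/2}$, and so $w_T(x)^2\lesssim\omega^{1/2}$. Equation (13) gives

$$E(x)=K_T(x,x)-\sum_{\mu,\nu\in T}\zeta_\mu(x)\zeta_\nu(x)K_T(\xi_\mu,\xi_\nu).$$

By Lemma 5, $K_T(x,x)/\tau=1+\tilde O(\omega^{1/2})$. By Lemmas 5 and 6, (23) and item 4 of Lemma 2, the matrix $(K_T(\xi_\mu,\xi_\nu)/\tau)_{\mu,\nu\in T}$ equals $I+\tilde O(\omega)$. Substituting (24) gives

$$\frac{E(x)}\tau=1-\sum_{\nu\in T}\psi(q_\nu)^2+\tilde O(\omega^{1/2}).\tag{25}$$

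This proves (b). ∎

### 3.6 Proof of Theorem 2 and Corollary 1

In this section $\alpha$ and the implicit constants may also depend on $\delta$, but not on $f$. We first pass from values to derivatives.

**Lemma 7** *Let $x(s)$ be a great circle with unit speed. Let $W(x)$ be a scalar- or vector-valued polynomial of degree at most two in $\varphi(x)$, whose coefficients have norm at most $Cn/a^2$ as multilinear maps. Then the first two derivatives of $W(x(s))$ have norm $\lesssim\sup_s|W(x(s))|+1/m$.*

*Proof.* The squared norm of the $j$-th Fourier coefficient of $\varphi(x(s))$ is the $j$-th Fourier coefficient of $h(\cos s)$. It is at most $\sum_{k\ge|j|}h_k\le C\rho^{|j|}$. Thus the Fourier coefficients of $W(x(s))$ have norm at most $Cna^{-2}\rho^{|j|/3}$.

Since $a\ge e^{-Cn\ln n}$, the frequencies $|j|>n^2$ contribute less than $1/m$ to either derivative. Each remaining coefficient has norm at most $\sup_s|W(x(s))|$. ∎

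The lemma applies to $\zeta(x)$. It applies to $\psi(x\cdot\xi_\nu)$, which is linear in $\varphi(x)$ by the definition of $\psi$. It also applies to the error term in (25).

**Step 1. Few patterns compete.** Let $T(x)=\{\nu:|q_\nu|>3\sqrt{q_0}\}$. Bounding the norm of the Euclidean Gram matrix of these patterns gives

$$9q_0|T(x)|\le\sum_{\nu\in T(x)}q_\nu^2\le1+3q_0|T(x)|.$$

Hence $|T(x)|\le\sqrt n$ and $\sum_{\nu\in T(x)}q_\nu^2\le2$.

Put $\eta=4\delta^{-3}e^{-A/4}+1/n$. The assumption $n^{2A}\le m\le e^{\alpha n}$ implies $d\ge2A$ and $n\ge A$. We can therefore choose $A\ge1/\alpha$ so large that $64C_f^2\eta\le1$.

Let $x\in V_\mu$, and let $s$ be its angle to $\xi_\mu$. By Lemma 6, both $\psi(q_\mu)$ and $\psi'(q_\mu)$ are $\gtrsim1$. For $\nu\ne\mu$ we have $|q_\nu|\le3q_0+\sin s$. Call $x$ *near* if $\sin s\le3q_0$, and *far* otherwise.

For far $x$ and $\nu\in T(x)\setminus\{\mu\}$, put

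$$\kappa_\nu=(|q_\nu|/q_\mu)^{d/2}+2m^{-1/5}.$$

By Lemma 6 and (24),

$$|\psi(q_\nu)|,\ |\zeta_\nu(x)|\le\kappa_\nu\psi(q_\mu),\qquad|\psi'(q_\nu)|\le\kappa_\nu\psi'(q_\mu).\tag{26}$$

Here $|q_\nu|\le2\sin s$ and $\sin s\ge n^{-1/2}$. The definition of $V_\mu$ therefore gives

$$\sum_\nu\kappa_\nu\le e^{-A/4}\delta^{-3}\sum_\nu|q_\nu|^3+2\sqrt n\,m^{-1/5}\le\eta\sin s,\tag{27}$$

where both sums run over $T(x)\setminus\{\mu\}$.

**Step 2. Network recall.** We claim that

$$\sum_{\nu\ne\mu}|\zeta_\nu(x)|^3\le2\eta\,\psi(q_\mu)^3\sin s.\tag{28}$$

For far $x$, the indices in $T(x)$ are controlled by (26) and (27). All other indices have $|\zeta_\nu(x)|\lesssim\omega^{1/2}$. By (16) their cubes sum to $\tilde O(\omega^{1/2})$, which is at most $n^{-1}\psi(q_\mu)^3\sin s$.

For near $x$, every $\nu\ne\mu$ has $|\zeta_\nu(x)|\lesssim\omega^{1/2}$. These functions vanish at $\xi_\mu$, so (16) and Lemma 7 give $\sum_{\nu\ne\mu}\zeta_\nu(x)^2\lesssim s^2$. The sum in (28) is then $\lesssim\omega^{1/2}s^2$. This proves the claim.

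By (24), $\psi(q_\mu)/2\le\zeta_\mu(x)\le2$. Inequality (28) shows that every ratio $|\zeta_\nu/\zeta_\mu|$ is at most one. Since $r\ge3$,

$$\frac{\sum_{\nu\ne\mu}|f(\zeta_\nu)|}{f(\zeta_\mu)}\le C_f^2\sum_{\nu\ne\mu}\Big|\frac{\zeta_\nu}{\zeta_\mu}\Big|^3\le16C_f^2\eta\sin s\le\frac14\sin s.$$

The next iterate thus makes an acute angle with $\xi_\mu$ whose sine is at most $\frac14\sin s$. It lies in $V_\mu$, because $\delta\le1/2$ and $A/d\le1/2$. Induction proves (a).

**Step 3. Energy recall from far cues.** Let $y$ be a unit tangent vector at $x$. With $T=T(x)\cup T(y)$, equation (25) holds on the entire great circle through $x$ and $y$. We may differentiate it by Lemma 7.

Put $\gamma_\nu=2\psi(q_\nu)\psi'(q_\nu)$. By Lemma 6, $|\gamma_\nu|\lesssim\omega$ for $\nu\notin T(x)$. Since $y$ is arbitrary,

$$-\frac1\tau\nabla E(x)=\sum_{\nu\in T(x)}\gamma_\nu(\xi_\nu-q_\nu x)+\tilde O(\omega^{1/2}).$$

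For far $x\in V_\mu$, inequalities (26) and (27) give

$$-\nabla E(x)=\tau\gamma_\mu(\xi_\mu-q_\mu x+v),\qquad v\perp x,\qquad|v|\le2\eta\sin s.$$

Hence $\dot q_\mu\ge\tau\gamma_\mu(1-2\eta)\sin^2s$. This is bounded below by a positive number on the far part of $V_\mu$.

On a face where $(1-A/d)q_\mu\pm q_\nu=0$, the time derivative of this expression is at least

$$\tau\gamma_\mu(1-A/d-3q_0-4\eta)>0.$$

The trajectory therefore stays in $V_\mu$ and becomes near in finite time.

**Step 4. Energy recall from near cues.** Along a great circle starting at $\xi_\mu$, write

$$E/\tau=1-\psi(\cos s)^2+W(s).$$

We have $W'(0)=0$, because $\xi_\mu$ minimizes $E$. Choose $T$ for this circle as in Step 3. Then $W$ is the error in (25) minus $\sum_{\nu\in T\setminus\{\mu\}}\psi(q_\nu)^2$.

By Lemma 7, the second derivative of the error is $\tilde O(\omega^{1/2})$. At near points, $\psi(q_\nu)$ and $\psi'(q_\nu)$ are $\tilde O(\omega)$ for $\nu\ne\mu$, by Lemma 6. The second derivative of $\psi(q_\nu)$ along the circle is $\tilde O(1)$, by Lemma 7. Thus $|W''|\lesssim\omega^{1/2}$ at near points, and

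$$\frac1\tau\frac{\partial E}{\partial s}=2\psi(\cos s)\psi'(\cos s)\sin s+\tilde O(\omega^{1/2}s)\gtrsim s.$$

The flow satisfies $\dot s=-\partial E/\partial s$, so $s$ decreases to zero. This proves (b). ∎

*Proof of Corollary 1.* Take $\delta=1/2$. Under the assumptions, $q_0\to0$ and $A/d\to0$. Since $|q_\nu|\le3q_0+\sin s$, for every $\varepsilon>0$ the set $V_\mu$ eventually contains the cap of radius $\pi/4-\varepsilon$ around $\xi_\mu$.

Conversely, among more than $n+1$ unit vectors in $\mathbb R^n$, two have a nonnegative inner product. Their midpoint on the sphere is within $\pi/4$ of both, and it cannot converge to both. ∎

### 3.7 Proof of Theorem 3

Take $\alpha$ small enough for Theorem 2 with $\delta=1/2$, and put $q'=(q+q_*)/2$. Then $q'\ge q_*\ge\sqrt\lambda\ge q_0$. For $\nu\ne1$,

$$\mathbb P(|q_\nu|>q')\le2(1-q'^2)^{(n-1)/2}=o(1/m).$$

So with probability tending to one, $|q_\nu|\le q'$ for all $\nu\ne1$.

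By (16), the bound $\sum_\nu\|\zeta^1_\nu\|_{L^4}^4\lesssim1/m$ holds on $\Omega$. This bound defines an orthogonally invariant event that depends only on $\xi_2,\dots,\xi_m$, and $x$ is independent of these patterns. As in (19), Markov's inequality gives $w_1(x)\lesssim m^{-1/4}$ with probability tending to one.

Lemma 6 gives $\psi(q_1)\gtrsim\omega$. By (10),

$$\omega^{1/2}\big(m^{-1/4}+\psi(q_1)\big)\lesssim p^{-d/4}\psi(q_1).\tag{29}$$

Hence (24) gives $|\zeta_1(x)-\psi(q_1)|\lesssim p^{-d/4}\psi(q_1)$. Using (14) twice, together with (16), we get for every $\mu$

$$w_\mu(x)\lesssim w_\emptyset(x)\lesssim w_1(x)+|\zeta_1(x)|\lesssim m^{-1/4}+\psi(q_1).$$

Also $|\psi(q_\mu)|\le2\psi(q_1)$ by Lemma 6. Thus (24) and (29) give, for all $\mu$,

$$|\zeta_\mu(x)-\psi(q_\mu)|\le(ne^d)^Cp^{-d/4}\psi(q_1)\le n^Ce^{-d}\psi(q_1).$$

The last inequality holds for small $\alpha$, because $p$ is then large by (9).

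For fixed $\lambda$, (9) shows that $d/n$ is bounded below. For $\mu\ne1$, Lemma 6 gives

$$|\psi(q_\mu)|\le\big((q'/q)^{d/2}+m^{-1/5}\big)\psi(q_1).$$

Consequently, for some $c=c(h,\lambda,q)>0$ and all large $n$,

$$0<\zeta_1(x)\le2,\qquad\max_{\mu\ne1}|\zeta_\mu(x)|\le e^{-cn}\zeta_1(x).$$

Put $r_0=\max\{3,2\lambda/c\}$. For an activation of order $r\ge r_0$,

$$\sum_{\mu\ne1}|f(\zeta_\mu)|\le C_f^2\,e^{\lambda n-crn}f(\zeta_1)=o(1)\,f(\zeta_1).$$

The first iterate is therefore within $o(1)$ of $\xi_1$, and so lies in $V_1$. Theorem 2(a) completes the proof. ∎

### 3.8 Proof of Proposition 1

Put $g=h^2$ and $\sigma=\sum_\nu\xi_\nu$. The spherical gradient of $\sum_\nu g(q_\nu)$ is

$$g'(0)\big(\sigma-(\sigma\cdot x)x\big)+\sum_\nu\big(g'(q_\nu)-g'(0)\big)(\xi_\nu-q_\nu x),$$

and $g'(0)=2h_0h_1>0$.

Fix $x,y\in\mathbb S$. The inner product of the last sum with $y$ is a sum of independent centered variables with subexponential norm at most $C/n$. By Bernstein's inequality [26], its modulus exceeds $t$ with probability at most $2\exp(-c\min\{t^2n^2/m,\ tn\})$.

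Take $t=Cq_0\sqrt m$ with $C$ large. A net of mesh $1/m$ for $(x,y)$ has at most $(3m)^{2n}$ points, and the sum is $Cm$-Lipschitz. A union bound therefore shows that the last sum has norm at most $Cq_0\sqrt m$ for every $x$, with probability at least $1-1/n$.

The variable $|\sigma|^2$ has mean $m$ and variance at most $2m^2/n$. Hence $|\sigma|\ge\sqrt m/2$ with probability at least $1-C/n$. At a critical point, the sine of the angle between $x$ and $\sigma$ is then at most $Cq_0$. ∎
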